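# A Simpler Proof of the Concentration Inequalities for Conditional Value at Risk

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we give a short, self-contained proof of the upper and lower confidence bounds for *conditional value at risk* (CVaR) due to Thomas & Learned-Miller (2019). Earlier derivations quote the Dvoretzky–Kiefer–Wolfowitz inequality with Massart's constant, and nearly all of the difficulty lies in that result. We obtain what is needed by comparing volumes in two nested cubes, whose sizes are given explicitly. The proof uses only one-variable calculus, keeps the original constants and assumptions, and covers every confidence level.

## 1. Introduction

When rare bad outcomes matter more than typical ones, a learning algorithm is often judged by its CVaR, which is the average loss over the worst fraction of outcomes (Rockafellar & Uryasev, 2000). CVaR must usually be estimated from samples, and so it needs confidence bounds. Brown (2007) gave such bounds for bounded random variables. Thomas & Learned-Miller (2019) gave bounds that are often much tighter and that require boundedness on one side only.

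Their proof follows the approach that Anderson (1969) used for the mean: place a confidence band around the empirical distribution function, and then optimize over the distributions in the band. Pariente & Indelman (2026) rederived the bounds from a comparison theorem for CVaR. Both derivations rely on the *Dvoretzky–Kiefer–Wolfowitz* (DKW) inequality (Dvoretzky et al., 1956) with the sharp constant of Massart (1990), whose original proof is long and technical. Reeve (2024) found a much shorter proof of that inequality, using a continuous-time reverse martingale and a saddle-point argument, and Le Boudec (2026) reports a further simplification.

Here we prove the CVaR bounds from the definition of CVaR, without quoting any concentration inequality. We view the sample as a uniform point of the unit cube and split the bad samples into at most $n$ disjoint pieces. When the cube is enlarged by a suitable amount, the fraction of it occupied by each piece grows by a factor of at least $1/\delta$. The enlarged pieces are still disjoint, so the original pieces have total volume at most $\delta$.

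The growth factors are values of Reeve's martingale, and the idea of controlling them all with one parameter is his. Our contribution is a closed-form choice of that parameter, which makes the saddle-point argument unnecessary, together with a volume computation that replaces the martingale theory. We do not improve the numerical values of the bounds.

Section 2 fixes notation and Section 3 states the inequalities. We prove them in Section 4, compare the proof with earlier ones in Section 5, and conclude in Section 6.

## 2. Problem

Write $x^+ := \max\{x,0\}$. For a real random variable $X$ and a level $\alpha\in(0,1)$, let

$$\mathrm{CVaR}_\alpha(X) := \inf_{x\in\mathbb R}\left\{x+\frac1\alpha\,\mathbf E\big[(X-x)^+\big]\right\},$$

where the value $+\infty$ is allowed. We observe independent copies $X_1,\dots,X_n$ of $X$, with sorted values $Z_1\le\dots\le Z_n$. The goal is to bound $\mathrm{CVaR}_\alpha(X)$ from above or below, with failure probability at most $\delta\in(0,1)$. Throughout,

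$$s:=\sqrt{\frac{\ln(1/\delta)}{2n}},\qquad\text{so that}\qquad e^{-2ns^2}=\delta .$$

For $u\in(0,1)$, let $Q(u):=\inf\{x:\Pr(X\le x)\ge u\}$ be the quantile function of $X$. It is finite and nondecreasing, and $Q(u)\le x$ exactly when $u\le\Pr(X\le x)$. Hence $Q(U)$ is distributed as $X$ when $U$ is uniform on $(0,1)$. The following formula is standard (Acerbi & Tasche, 2002).

**Property 1.** $\displaystyle \mathrm{CVaR}_\alpha(X)=\frac1\alpha\int_{1-\alpha}^1Q(u)\,\mathrm du.$

*Proof.* For every real $x$,

$$x+\frac1\alpha\int_0^1(Q(u)-x)^+\,\mathrm du\;\ge\;x+\frac1\alpha\int_{1-\alpha}^1(Q(u)-x)\,\mathrm du\;=\;\frac1\alpha\int_{1-\alpha}^1Q(u)\,\mathrm du .$$

Since $Q$ is nondecreasing, equality holds at $x=Q(1-\alpha)$. □

## 3. Thomas and Learned-Miller's Inequalities

The following are the main results of Thomas & Learned-Miller (2019, Theorems 3 and 4). They were stated there for $\delta\le1/2$, and we prove them for all $\delta\in(0,1)$.

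**Theorem 1.** *Suppose that $X\le b$ almost surely, where $b\in\mathbb R$, and set $Z_{n+1}:=b$. With probability at least $1-\delta$,*

$$\mathrm{CVaR}_\alpha(X)\le Z_{n+1}-\frac1\alpha\sum_{i=1}^n(Z_{i+1}-Z_i)\left(\frac in-s-(1-\alpha)\right)^+ .$$

**Theorem 2.** *Suppose that $X\ge a$ almost surely, where $a\in\mathbb R$, and set $Z_0:=a$. With probability at least $1-\delta$,*

$$\mathrm{CVaR}_\alpha(X)\ge Z_n-\frac1\alpha\sum_{i=0}^{n-1}(Z_{i+1}-Z_i)\left(\min\left\{1,\frac in+s\right\}-(1-\alpha)\right)^+ .$$

## 4. A New Proof of the Inequalities

Two lemmas serve both theorems. The first determines how far to enlarge the cube.

**Lemma 1.** *There is a $\lambda>0$, depending only on $s$, such that for all $t>0$,*

$$\left(1+\frac\lambda t\right)^{t+s}\ge(1+\lambda)\,e^{2s^2}.$$

*Proof.* Since $4s>1-e^{-4s}>0$, we can define $p>0$ and then $\lambda>0$ by

$$1+\frac sp=\frac{4s}{1-e^{-4s}},\qquad 1+\frac\lambda p=e^{4s}. \tag{1}$$

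Let

$$f(t):=(t+s)\ln\left(1+\frac\lambda t\right)=\int_0^\lambda\frac{\mathrm dy}{1+(y-s)v},\qquad\text{where } v:=\frac1{t+s}.$$

The integrand is the reciprocal of a positive affine function of $v\in(0,1/s)$. Thus $f$ is convex as a function of $v$, and any critical point of $f$ is a global minimum. By (1),

$$f'(p)=\ln\left(1+\frac\lambda p\right)-\left(1+\frac sp\right)\frac{\lambda}{p+\lambda}=4s-4s=0,$$

and so

$$f(t)\ge f(p)=4sp+4s^2\qquad\text{for all }t>0. \tag{2}$$

Next we repeat the calculation behind Hoeffding's lemma (Hoeffding, 1963). For $x\ge0$, let $h(x):=\ln(1+p(e^x-1))$. Then $h(0)=0$, $h'(0)=p$, and $h''=h'(1-h')\le1/4$. Therefore $h(x)\le px+x^2/8$, and in particular

$$\ln(1+\lambda)=h(4s)\le4sp+2s^2. \tag{3}$$

Together, (2) and (3) give $f(t)\ge\ln(1+\lambda)+2s^2$. □

The second lemma is the one-sided DKW inequality, written for order statistics. We use $x_{(k)}$ for the $k$th smallest coordinate of a vector $x$.

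**Lemma 2.** *Let $U_1,\dots,U_n$ be independent and uniform on $(0,1)$. With probability at least $1-\delta$, we have $U_{(k)}>k/n-s$ for all $k\in\{1,\dots,n\}$.*

*Proof.* Let $t_k:=k/n-s$, so that $t_1<\dots<t_n<1$. For each $k$ with $t_k>0$, let $A_k$ be the set of $x\in\mathbb R^n$ for which $k$ is the largest index satisfying $x_{(k)}\le t_k$. All sums below are over these $k$. The sets $A_k$ are disjoint, and the conclusion fails exactly when $(U_1,\dots,U_n)$ lies in one of them.

A point lies in $A_k$ if and only if exactly $k$ of its coordinates are at most $t_k$ and the others, in increasing order, exceed $t_{k+1},\dots,t_n$ respectively. Consider such points in the cube $(-\ell,1)^n$, where $\ell\ge0$. The $k$ low coordinates range freely over $(-\ell,t_k]$. The others are positive, so their possible values do not depend on $\ell$. Hence

$$\operatorname{vol}\big(A_k\cap(-\ell,1)^n\big)=c_k\,(t_k+\ell)^k, \tag{4}$$

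where $c_k\ge0$ does not depend on $\ell$. (It is $\binom nk$ times the volume available to the other $n-k$ coordinates, with $c_n=1$.)

Taking $\ell=0$ shows that the failure probability is $\sum_kc_kt_k^k$. Now take $\ell=\lambda$ from Lemma 1:

$$(1+\lambda)^n\;\overset{\text{(a)}}{\ge}\;\sum_kc_kt_k^k\left(1+\frac\lambda{t_k}\right)^k\;\overset{\text{(b)}}{\ge}\;(1+\lambda)^n\,e^{2ns^2}\sum_kc_kt_k^k .$$

Here **(a)** follows from (4), because the $A_k$ are disjoint and the larger cube has volume $(1+\lambda)^n$. Step **(b)** is Lemma 1 raised to the power $n$, since $k=n(t_k+s)$. Thus the failure probability is at most $e^{-2ns^2}=\delta$. □

Both theorems concern only the distribution of the sample. We may therefore take $X_i=Q(U_i)$, with the $U_i$ as in Lemma 2, so that $Z_i=Q(U_{(i)})$ for $1\le i\le n$.

### 4.1. Proof of Theorem 1

Fix $u\in(0,1)$, and let $j$ be the number of $U_i$ that are smaller than $u$. Since $Q$ is nondecreasing and at most $b$,

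$$Q(u)\le Z_{j+1}=Z_{n+1}-\sum_{i=1}^n(Z_{i+1}-Z_i)\,\mathbf 1\{u\le U_{(i)}\},$$

where the equality holds by telescoping. Averaging over $u\in(1-\alpha,1)$ and using Property 1 gives

$$\mathrm{CVaR}_\alpha(X)\le Z_{n+1}-\frac1\alpha\sum_{i=1}^n(Z_{i+1}-Z_i)\big(U_{(i)}-(1-\alpha)\big)^+ . \tag{5}$$

By Lemma 2, with probability at least $1-\delta$ we have $U_{(i)}>i/n-s$ for every $i$. The gaps $Z_{i+1}-Z_i$ are nonnegative, so substituting these bounds into (5) proves the theorem. □

### 4.2. Proof of Theorem 2

Let $u$ and $j$ be as above. Since $Q$ is nondecreasing and at least $a$,

$$Q(u)\ge Z_j=Z_n-\sum_{i=0}^{n-1}(Z_{i+1}-Z_i)\,\mathbf 1\{u\le U_{(i+1)}\}.$$

Averaging as before gives

$$\mathrm{CVaR}_\alpha(X)\ge Z_n-\frac1\alpha\sum_{i=0}^{n-1}(Z_{i+1}-Z_i)\big(U_{(i+1)}-(1-\alpha)\big)^+ . \tag{6}$$

Apply Lemma 2 to $1-U_1,\dots,1-U_n$, whose $(n-i)$th smallest value is $1-U_{(i+1)}$. With probability at least $1-\delta$ we obtain $U_{(i+1)}<\min\{1,i/n+s\}$ for every $i\in\{0,\dots,n-1\}$. Substituting these bounds into (6) proves the theorem. □

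## 5. Discussion

A complete proof of Theorems 1 and 2 has two parts: a probability estimate, and the passage from that estimate to CVaR. We compare each with earlier work.

The main saving is in the probability estimate. Massart (1990) starts from the exact crossing probability (Smirnov, 1944; Birnbaum & Tingey, 1951) and estimates its terms. Splitting an event at an extreme crossing, as we do in Lemma 2, is the classical way to obtain such formulas. However, we never evaluate or estimate the coefficients $c_k$. It is enough that they are the same in both cubes.

Reeve (2024) works with the process $(1+\lambda/t)^{N(t)}/(1+\lambda)^n$, where $N(t)$ counts the $U_i$ that are at most $t$. He shows that it is a reverse martingale, applies Doob's inequality on finite grids, and passes to a limit. In our proof, (4) does the work of these three steps. He then finds the best $\lambda$ as part of a saddle point. This uses a concavity property related to the convexity in Lemma 1, two applications of an implicit function theorem, and a fixed-point argument. A lower bound on the Bernoulli relative entropy then gives the exponent $2ns^2$.

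Lemma 1 is shorter because the best $\lambda$ is not needed. We only arrange for the worst value of $t$ to be the one at which $\ln(1+\lambda/t)=4s$, which is the parameter used in the usual proof of Hoeffding's inequality. This requirement is the pair of equations (1), which can be solved in closed form.

Reeve's longer argument also gives local and slightly sharper bounds that we do not attempt, and it already removes the restriction $\delta\le1/2$ from the DKW inequality. Le Boudec (2026) describes his proof of that inequality as simpler and less technical than Reeve's. We were unable to consult its full text, so we cannot compare it with ours step by step or rule out overlap with Lemmas 1 and 2.

The saving in the passage to CVaR is smaller. Thomas & Learned-Miller (2019) express CVaR through the distribution function, optimize it over a band, and evaluate the optimizer. We reach the same expressions by integrating one telescoping sum for each theorem. The right side of (5) is a CVaR analogue of the induced mean of Learned-Miller & Thomas (2019). Because (5) and (6) hold for every sample, no separate argument is needed for atoms, ties, an unbounded opposite tail, or infinite CVaR in Theorem 2.

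## 6. Conclusion and Future Work

We have proved both of Thomas and Learned-Miller's inequalities from one calculus lemma and one comparison of volumes. The identity (4) holds for any increasing thresholds below one, and their linear form enters only through Lemma 1. It would be interesting to find thresholds adapted to the level $\alpha$ that give tighter CVaR bounds with an equally short proof.
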